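\documentclass[a4paper,preprint,12pt]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[title]{appendix}
\usepackage[margin=2.5cm]{geometry}
\biboptions{square}
\newcommand{\bo}[1]{\mathbf{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Ss}{\mathcal{S}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{defi}{Definition}
\newtheorem{rem}{Remark}

\begin{document}
\begin{frontmatter}
\title{Total kernel-based indices under log-Lipschitz weights on the cube: a dimension-free H\"older exponent of order $K^{-2}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kernel-based sensitivity indices describe a model behavior by a weight function, and their total and screening versions are built on the Knothe--Rosenblatt map of the weighted distribution. We determine how accurately the weight must be known. Consider uniform initial inputs on $[0,1]^d$, a bounded non-degenerate scalar output and an $\ell_p$-based kernel, and let the model and the logarithm of the weight be $K$-Lipschitz ($d\ge3$, $K\ge2$). For a prescribed order of the inputs and small $\eps$, the smallest relative change of the weight that can move a total index by $\eps$ is $e^{-\Theta(\Lambda)}$, where
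$\Lambda=\log(1/\eps)+d\log\left(1+K^2\log(1/\eps)/d\right)$.
These indices, and the Knothe--Rosenblatt map itself, are H\"older continuous in the weight uniformly in $d$, and the best exponent is of order $K^{-2}$. First-order indices are Lipschitz continuous. The worst-case number of evaluations needed to compute a total index lies between $e^{c\Lambda}$ and $(de^{\Lambda})^{C}$. Finally, for $K=d^{10}$, an explicit change of size at most $d^{-d/2}$ moves a total index from $0$ to $1+o(1)$ for every order of the inputs.
\end{abstract}
\end{frontmatter}

\section{Introduction}
The users of a computer model are often interested in one part of its behavior, such as a safe regime or a cluster of outputs. A convenient description of that part is a weight function $w$, which reweights the distribution of the inputs (\cite{raguet18,lamboni23}). Sensitivity analysis (SA) under the weighted distribution then indicates which inputs govern the behavior and which ones may be fixed. The weight is rarely known exactly. It may come from a fitted classifier or from the code itself, and its integrals have to be approximated.

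Weighting makes the inputs dependent. One way of defining total effects for dependent inputs is to represent them by independent variables through successive conditional quantiles (\cite{rosenblatt52,knothe57,mara15,lamboni21}). Such a representation is called a dependency model. Lamboni \cite{lamboni23} derives it for weighted distributions and uses it to define first-order and total kernel-based sensitivity indices (Kb-SIs), together with an upper bound $\Upsilon$ that extends the Morris screening measure (\cite{morris91}). The estimators proposed there take the exact dependency model as given. This leaves open how far the approach extends to weights that are known approximately, or only through evaluations.

The available stability results for conditional quantile maps are of two kinds. The first kind is qualitative, or has constants that grow exponentially with the dimension (\cite{bogachev05,beiglbock23,irons21}). The second kind is dimension-free, but requires uniform log-concavity (\cite{bogachev05}) or holomorphic densities whose variables have summable importance (\cite{zech21}). A smooth membership function of a general Lipschitz model need have neither property.

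In this paper, we treat weights on $[0,1]^d$ whose logarithm is $K$-Lipschitz. For $K$-Lipschitz, bounded, non-degenerate scalar models, $\ell_p$-based kernels and a prescribed order of the inputs, we obtain i) the precision on $w$ that is necessary and sufficient for a small error $\eps$ on the total index or on $\Upsilon$, up to constant factors in the exponent and jointly in $(d,K,\eps)$; ii) a dimension-free H\"older estimate whose exponent, of order $K^{-2}$, cannot be improved beyond a constant factor; and iii) corresponding lower and upper bounds on the number of evaluations used by randomized algorithms. The lower bounds already hold for a linear model and weights with values in $[1/2,2]$. A second example, with $K$ polynomial in $d$, shows that no choice of the order removes the instability.

The remainder is arranged as follows. Section \ref{sec:dm} bounds the distance between the dependency models of two weights. Section \ref{sec:eff} gives the two-sided results for the indices and relates them to earlier work. Section \ref{sec:cost} deals with the computational cost. The two constructions are presented in Section \ref{sec:test}, and we conclude in Section \ref{sec:con}.

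\section*{General notations}
We write $Q:=[0,1]^d$, $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the supremum norm of a function. Lipschitz constants refer to $\|\cdot\|$. For $\bo x\in Q$, let $\bo x_{\le j}:=(x_1,\ldots,x_j)$, and define $\bo x_{<j}$ and $\bo x_{>j}$ likewise. For a non-empty $u\subseteq\{1,\ldots,d\}$, $\bo x_u$ and $\bo x_{\sim u}$ collect the coordinates inside and outside $u$. The vectors $\bo U,\bo U'$ are independent and uniform on $Q$. A real $p\ge1$ is fixed throughout. The positive constants $c,C,\eps_0$ depend only on $p$ and may change from line to line.

\section{Stability of the dependency model}\label{sec:dm}
This section introduces the class of behaviors under study and compares their dependency models.

\subsection{Log-Lipschitz weight functions}
The initial inputs are uniform on $Q$. By a \emph{weight} we mean a Borel function $w:Q\to(0,\infty)$ with bounded logarithm. The target inputs $\bo X^w$ have the density $\rho^w:=w/\int_Q w$. Our assumption is

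\medskip
(A1): $\log w$ is $K$-Lipschitz.
\medskip

\noindent\textbf{Example:} if $f$ is $1$-Lipschitz, the logistic membership function $w=(1+e^{K(f-\tau)})^{-1}$ satisfies (A1) for every threshold $\tau$. The behavior may therefore be arbitrarily rare. Indicator weights do not satisfy (A1).

\begin{rem}
An initial distribution with a density is brought to $Q$ by its marginal distribution functions, and its copula density is absorbed into the weight (\cite{lamboni23}, Proposition 1). Our assumptions then apply to the transformed weight and model.
\end{rem}

\subsection{Distance between two dependency models}
Let $\rho_j^w$ be the density of $\bo X^w_{\le j}$, with $\rho_0^w:=1$. The conditional densities and distribution functions are
\[
q_j^w(a\,|\,\bo x_{<j}):=\frac{\rho_j^w(\bo x_{<j},a)}{\rho_{j-1}^w(\bo x_{<j})},
\qquad
W_j^w(a\,|\,\bo x_{<j}):=\int_0^a q_j^w(a'\,|\,\bo x_{<j})\,da'.
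\]

\begin{defi}[\cite{rosenblatt52,knothe57}]
The Knothe--Rosenblatt map $T^w:Q\to Q$ sends $\bo U$ to the solution $\bo x$ of $W_j^w(x_j\,|\,\bo x_{<j})=U_j$, $j=1,\ldots,d$.
\end{defi}

The vector $T^w(\bo U)$ has the density $\rho^w$. Given a subset $u$ and an order $\boldsymbol\pi$ of the other inputs, we relabel the inputs so that those in $u$ come first and the others follow in the order $\boldsymbol\pi$. The last $d-|u|$ coordinates of $T^w$ are then the dependency model of \cite{lamboni23}, Section 3.1.

We compare two weights through their relative entropy,
\begin{equation}\label{eq:kl}
\D(v,w):=\int_Q\rho^v\log\frac{\rho^v}{\rho^w}\;\le\;2\,\|\log(v/w)\|_\infty ,
\end{equation}
and all our bounds are expressed with
\[
\Lambda(t):=t+\Phi(t),\qquad \Phi(t):=d\log\left(1+\frac{K^2t}{d}\right)\le K^2t .
\]

\begin{theorem}\label{th:map}
Let $d\ge1$ and $K>0$, let $w$ satisfy (A1), and let $v$ be any weight. For all $t\ge1$ and $0<s\le1$,
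\begin{equation}\label{eq:tail}
\Pp\left(\|T^v(\bo U)-T^w(\bo U)\|>s\right)\le 6e^{-t}+s^{-2}e^{200\Lambda(t)}\,\D(v,w).
\end{equation}
In particular,
\begin{equation}\label{eq:holder}
\E\min\left(1,\|T^v(\bo U)-T^w(\bo U)\|\right)\le 8\,\D(v,w)^{1/(203+200K^2)} .
\end{equation}
\end{theorem}
\begin{proof}See Appendix \ref{app:map}.\end{proof}

Inequality \eqref{eq:holder} involves neither the dimension nor a lower bound on $w$, and it requires no smoothness of $v$. Each conditional quantile may enlarge the error made on the previous inputs. The proof controls these enlargements by the increments of the martingale $\E[\nabla\log w(\bo X^w)\,|\,\bo X^w_{\le j}]$, which is bounded by $K$.

\section{Effects of a change of behavior on the indices}\label{sec:eff}
This section carries Theorem \ref{th:map} over to the Kb-SIs and shows that $\Lambda$ is the correct scale.

\subsection{Sensitivity functionals and kernel-based indices}
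For a model $f:Q\to\R$, put $g:=f\circ T^w$. Since $\bo U_u$ and $\bo X_u^w$ determine each other, the sensitivity functionals (SFs) of \cite{lamboni23} can be written as
\begin{align*}
f^c&:=g(\bo U)-\E g(\bo U), & f_u^{fo}&:=\E[g(\bo U)\,|\,\bo U_u]-\E g(\bo U),\\
f_u^{tot}&:=g(\bo U)-\E[g(\bo U)\,|\,\bo U_{\sim u}], & f_u^*&:=g(\bo U)-g(\bo U'_u,\bo U_{\sim u}).
\end{align*}

\begin{defi}[\cite{lamboni23}]
For a kernel $k$, let $V_k(Z):=\E\,k(Z,Z')$, with $Z'$ an independent copy of $Z$. The first-order index, the total index and the screening measure are
\[
S_u^k:=\frac{V_k(f_u^{fo})}{V_k(f^c)},\qquad
S_{T_u}^k:=\frac{V_k(f_u^{tot})}{V_k(f^c)},\qquad
\Upsilon_u^k:=\frac{V_k(f_u^*)}{V_k(f^c)} .
\]
\end{defi}

We mostly use the $\ell_p$-based kernel $k_p(y,y'):=|y|^p|y'|^p$, for which $V_{k_p}(Z)=(\E|Z|^p)^2$. The case $p=2$ gives the squares of the variance-based indices, and $p=1$ gives the Morris-type measures. To keep the denominators away from zero, we assume

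\medskip
(A2): $|f|\le1$ and $\E\left|f(\bo X^w)-\E f(\bo X^w)\right|\ge1/8$.
\medskip

\noindent We denote by $\Cc_{d,K}$ the set of pairs $(f,w)$ that satisfy (A1)--(A2) and for which $f$ is $K$-Lipschitz. The first-order index serves as a benchmark, as it is stable without any smoothness.

\begin{prop}\label{pr:fo}
If $(f,w)$ and $(f,v)$ satisfy (A2), then
$|S_u^{k_p}(f,v)-S_u^{k_p}(f,w)|\le C\|\log(v/w)\|_\infty$.
\end{prop}
\begin{proof}See Appendix \ref{app:fo}.\end{proof}

\subsection{Precision required by the total and screening indices}
From now on, $\Ss$ stands for either $S_{T_u}^{k_p}$ or $\Upsilon_u^{k_p}$.

\begin{theorem}\label{th:tol}
Let $d\ge3$, $K\ge2$, $0<\eps\le\eps_0$ and $\Lambda:=\Lambda(\log(1/\eps))$.

(i) Let $(f,w)\in\Cc_{d,K}$, and let $v$ be a weight with $\D(v,w)\le e^{-406\Lambda}$, which holds when $\|\log(v/w)\|_\infty\le e^{-407\Lambda}$. Then, for all $u$ and $\boldsymbol\pi$,
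\[
|\Ss(f,v)-\Ss(f,w)|\le\eps/2 .
\]

(ii) Let $u=\{1\}$ and let $\boldsymbol\pi$ be given. There are $(f,w),(f,v)\in\Cc_{d,K}$ such that
\[
\|\log(v/w)\|_\infty\le e^{-c\Lambda},\qquad \Ss(f,w)=0,\qquad \Ss(f,v)\ge3\eps .
\]
Here $f$ is a coordinate function, $v$ and $w$ take their values in $[1/2,2]$, and neither $f$ nor $w$ depends on $x_1$.
\end{theorem}
\begin{proof}See Appendix \ref{app:tol}.\end{proof}

In part (ii), an input that is absent from the model and almost absent from the weight receives a total effect far larger than its influence on the weight. Letting the dimension vary gives the order of the best H\"older exponent.

\begin{coro}\label{co:hol}
For $K\ge2$, let $\theta(K)$ be the supremum of the exponents $\theta$ for which some $A=A(p,K,\theta)$ satisfies
\[
|\Ss(f,v)-\Ss(f,w)|\le A\,\|\log(v/w)\|_\infty^{\theta}
\]
for all $d\ge3$, all $u,\boldsymbol\pi$ and all $(f,w),(f,v)\in\Cc_{d,K}$. Then
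\[
cK^{-2}\le\theta(K)\le CK^{-2}.
\]
Likewise, \eqref{eq:holder} cannot hold in all dimensions with an exponent larger than $CK^{-2}$, even if the factor $8$ is replaced by a function of $K$.
\end{coro}
\begin{proof}See Appendix \ref{app:hol}.\end{proof}

\subsection{Links with existing stability results}
\subsubsection{Triangular maps}
The closest results are due to Bogachev, Kolesnikov and Medvedev \cite{bogachev05}. They show that convergence in total variation implies convergence in probability of the triangular maps. For a uniformly log-concave $\rho^w$, they also prove a Talagrand inequality of the form $\E\|T^v-T^w\|^2\le A\,\D(v,w)$. Theorem \ref{th:map} makes the first statement quantitative and dimension-free under (A1). By Corollary \ref{co:hol}, the second one has no dimension-free extension to (A1) when $K$ is large, even for weights in $[1/2,2]$.

Beiglb\"ock, Pammer and Posch (\cite{beiglbock23}, Theorem 3.1) bound the distance between triangular maps by the adapted Wasserstein distance when the conditional laws are Lipschitz. Their recursion gives a constant that is exponential in $d$. The constants in the statistical bounds of \cite{irons21} are exponential in $d$ as well. Theorem \ref{th:tol} shows that, at a fixed accuracy, the loss stops growing with $d$ once $d$ exceeds the order of $K^2$.

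\subsubsection{Other maps and other indices}
Log-Lipschitz perturbations have been used to obtain dimension-free Lipschitz bounds for transport maps built from diffusions (\cite{fathi24}). Stability with respect to the target has recently been studied for Brenier maps (\cite{wang26}) and for the Kim--Milman map (\cite{chewi26}). These maps are not triangular. In SA, Hart and Gremaud \cite{hart19} differentiate Sobol' indices with respect to the input density. Their indices are defined by conditional variances and, like the index in Proposition \ref{pr:fo}, do not involve a dependency model.

\section{Computing the indices from evaluations of the weight}\label{sec:cost}
This section counts all evaluations, including those spent on the dependency model. An algorithm is given $d,K,\eps,u,\boldsymbol\pi$ and may evaluate $(f,w)$ at points chosen adaptively and at random. Let $N(d,K,\eps)$ be the smallest $N$ such that, for all $u$ and $\boldsymbol\pi$, some algorithm using at most $N$ evaluations returns $\Ss(f,w)$ within $\eps$, with probability at least $2/3$, for every $(f,w)\in\Cc_{d,K}$.

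\begin{theorem}\label{th:cost}
Let $d\ge3$, $K\ge2$, $0<\eps\le\eps_0$ and $\Lambda:=\Lambda(\log(1/\eps))$. Then
\[
e^{c\Lambda}\le N(d,K,\eps)\le\left(d\,e^{\Lambda}\right)^{C}.
\]
The lower bound holds for $u=\{1\}$ and any given $\boldsymbol\pi$, even if $f$ is a known coordinate function and $1/2\le w\le2$.
\end{theorem}
\begin{proof}See Appendix \ref{app:cost}.\end{proof}

Two consequences can be read from the formula for $\Lambda$. When $d\ge K^2\log(1/\eps)$,
\[
\eps^{-cK^2}\le N(d,K,\eps)\le d^{C}\eps^{-CK^2},
\]
so the Lipschitz constant of the behavior enters the exponent of $1/\eps$. For a fixed $\eps\le\eps_0$ and $K=K(d)$, the cost is polynomial in $d$ if and only if $K^2=O(\log d)$.

\begin{rem}
If $1/2\le w\le2$, rejection sampling draws $\bo X^w$, or $\bo X^w_{\sim u}$ given $\bo X^w_u$, with at most four evaluations on average. Under (A2), nested Monte Carlo then gives $S_u^{k_p}$ within $\eps$ with $O(\eps^{-4})$ evaluations, for all $d$ and $K$. Thus $\Upsilon_u^{k_p}$, which is a ratio of plain expectations once $T^w$ is known, can be exponentially more expensive than the first-order index.
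\end{rem}

\section{Test cases}\label{sec:test}
We give two constructions. The first one yields the lower bounds of Theorems \ref{th:tol} and \ref{th:cost}. The second one has an effect of order one, whatever the order of the inputs. Both start from the same perturbation. For an interval $A\subset[0,1/2]$ of length $|A|$, let
\[
h_A(y):=\dist(y,\R\setminus A)-\dist(1-y,\R\setminus A),\qquad y\in[0,1].
\]
This function is $1$-Lipschitz, is bounded by $|A|/2$, has integral zero, and vanishes outside the interiors of $A$ and $1-A$. Moreover,
\begin{equation}\label{eq:dip}
\int_0^y h_A=|A|^2/4\qquad\text{for }\sup A\le y\le1-\sup A .
\end{equation}
It is hard to find by sampling, and yet it shifts all the central quantiles.

\subsection{Linear function and a chain of copulas}\label{sec:chain}
Let $B,n,m\ge1$ be integers with $B(n+1)+1\le d$, let $L:=Bn$, and let $\gamma\ge\gamma_0:=(8\pi)^4$. We name the first $B(n+1)+1$ inputs, in order,
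\[
x_1,\ y_0,\ \underbrace{y_1,\ldots,y_n}_{\text{block }1},\ z_1,\ \underbrace{y_{n+1},\ldots,y_{2n}}_{\text{block }2},\ z_2,\ \ldots,\ z_{B-1},\ \underbrace{y_{L-n+1},\ldots,y_L}_{\text{block }B}.
\]
The remaining inputs are not used, and the model is $f:=y_L$. Put $\delta_j:=2^{j-L}/40$. Given $\omega_j\in[0,\gamma/\delta_j]$ and $\varphi_j\in[0,2\pi]$, define
\[
a_j(y):=\delta_j\sin(\omega_jy+\varphi_j),\qquad
P_b:=\prod_{j=(b-1)n+1}^{bn}\left[1+a_j(y_{j-1})(1-2y_j)\right].
\]
The factors are conditional densities of Farlie--Gumbel--Morgenstern type. Each one multiplies a small displacement of $y_{j-1}$ by a factor of order $\gamma$ and passes it to $y_j$.

The inputs $z_b$ act as switches. Let $\psi(z):=8\max(z-1/2,0)$, so that $\int_0^1\psi=1$. Let $\chi(z)$ equal $1$ on $[0,1/4]$, $\cos(2\pi(z-1/4))$ on $[1/4,1/2]$ and $0$ on $[1/2,1]$. With the convention $\psi(z_B):=1$ and with $A_i:=[\frac{i-1}{4m},\frac{i}{4m}]$, the weights are
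\begin{equation}\label{eq:chain}
w_0:=1+\sum_{b=1}^B\psi(z_b)\,(P_b-1)\prod_{l<b}\chi(z_l),
\qquad
w_i:=\left[1+x_1h_{A_i}(y_0)\right]w_0,\quad 1\le i\le m .
\end{equation}

\begin{prop}\label{pr:chain}
The parameters $\omega_j,\varphi_j$ can be chosen so that the following hold.

(i) The functions $w_0,\ldots,w_m$ are densities with values in $[1/2,2]$, and their logarithms are $40\gamma\sqrt n$-Lipschitz. The sets $\{w_i\ne w_0\}$ are disjoint, and $\|\log(w_i/w_0)\|_\infty\le1/m$.

(ii) Under $w_0$, $f_1^*=f_1^{tot}=0$. Under each $w_i$ with $i\ge1$,
\[
\E|f_1^*|\ge 8^{-B}\left(600+22\,m\,\gamma^{-L/4}\right)^{-2}.
\]
\end{prop}
\begin{proof}See Appendix \ref{app:chain}.\end{proof}

At any point, at most one block contributes to $w_0$, so the Lipschitz constant does not grow with $B$. The dependency model nevertheless passes through all $B$ blocks with probability at least $8^{-B}$, because each block is sampled before the switch that turns it off. Taking $n$ of order $K^2$ and $B$ of order $\log(1/\eps)$ produces the exponent $K^{-2}$.

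\subsection{Oscillatory function and a symmetric weight}\label{sec:sym}
Let $d\ge40$ and $y_j:=x_{j+1}$ for $1\le j\le d-1$. Put
\[
\eta:=d^{-8}(d+1)^{2-d},\qquad
\kappa:=4d^4h_{[0,d^{-2}]},\qquad
a(y):=d\left[\dist(y,d^{-6}\mathbb Z)-d^{-6}/4\right].
\]
For an interval $A\subset[0,d^{-2}]$ of length $2\sqrt\eta$, consider
\[
f:=\cos\Big(2\pi d^{9}\sum_j y_j\Big),\qquad
w:=1+\sum_{j\ne l}a(y_j)\kappa(y_l),\qquad
v_A:=w+x_1\sum_jh_A(y_j).
\]
These functions are symmetric in $y_1,\ldots,y_{d-1}$, so the indices of $x_1$ do not depend on $\boldsymbol\pi$.

\begin{theorem}\label{th:sym}
The pairs $(f,w)$ and $(f,v_A)$ belong to $\Cc_{d,K}$ with $K=d^{10}$. Both weights are within $1/d$ of $1$, and $\|\log(v_A/w)\|_\infty\le d^{-d/2}$. Under both weights, the output is independent of the first input and has the law of $\cos(2\pi U_1)$. For every order $\boldsymbol\pi$, the following hold.

(i) $S_{T_1}^{k_1}(f,w)=0$ and $\big|S_{T_1}^{k_1}(f,v_A)^{1/2}-1\big|\le21/d$.

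(ii) For each continuous kernel with $k(0,0)=0$ and $V_k(\cos(2\pi U_1))>0$, we have $S_{T_1}^k(f,w)=0$, and $S_{T_1}^k(f,v_A)\to1$ as $d\to\infty$, uniformly in $A$.

(iii) For such a kernel and large $d$, an algorithm that returns $S_{T_1}^k$ within $1/4$ with probability at least $2/3$, for $w$ and for every $v_A$, needs at least $d^{d/2}/9$ evaluations.
\end{theorem}
\begin{proof}See Appendix \ref{app:sym}.\end{proof}

For $K=d^{10}$ and a fixed $\eps$, $\Lambda$ is of order $d\log d$. Hence, for $\ell_p$-based kernels, the sizes $d^{-d/2}$ and $d^{d/2}$ are optimal up to a constant factor in the exponent.

\section{Conclusion}\label{sec:con}
For log-Lipschitz weights on the cube, Lipschitz scalar models satisfying (A2) and $\ell_p$-based kernels, we have found the precision on the weight that total and screening indices require, up to constant factors in the exponent. These indices are H\"older continuous in the weight, uniformly in the dimension, and the best exponent is of order $K^{-2}$. The same quantity $\Lambda$ governs the number of evaluations, apart from a factor polynomial in $d$.

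The results describe the worst case, and the constants are far from optimized. In both test cases, the weight is a function of the inputs and not of the analyzed output alone. The lower bounds for general $(d,K,\eps)$ concern a prescribed order, while the example that works for all orders needs $K$ polynomial in $d$. We do not know whether an order adapted to $w$ can improve the exponent $K^{-2}$, nor whether a polynomial factor in $d$ is needed in Theorem \ref{th:cost}.

\begin{appendices}

\section{Proof of Theorem \ref{th:map}}\label{app:map}
We may assume that $\log w$ is $C^1$. Indeed, extension and mollification give $C^1$, $K$-Lipschitz functions that converge uniformly to $\log w$. The conditional distribution functions then converge uniformly, and their limits are continuous with slopes bounded below. Hence the maps converge pointwise, by induction on the coordinates. The relative entropies converge too, and \eqref{eq:tail} passes to the limit by Fatou's lemma.

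Write $\D:=\D(v,w)$, $\Phi:=\Phi(t)$, $\bo x:=T^w(\bo U)$, $\bo y:=T^v(\bo U)$ and $\Delta_j:=\|\bo x_{\le j}-\bo y_{\le j}\|$, with $\Delta_0=0$. For $\sigma\in[0,1]$, let $\bo z^\sigma:=(1-\sigma)\bo x+\sigma\bo y$.

\medskip\noindent\emph{Step 1: two exponential moments.}
Let $\bo X\sim\rho^w$ and $\Gamma_j:=\E[\nabla\log w(\bo X)\,|\,\bo X_{\le j}]$. This martingale is bounded by $K$ in norm, and its first $j$ coordinates form the vector $\nabla\log\rho_j^w(\bo X_{\le j})$. For $\bo z\in[0,1]^{j-1}$, define the continuous functions
\[
H_j(\bo z):=\E\left[\|\Gamma_j-\Gamma_{j-1}\|^2\,\middle|\,\bo X_{<j}=\bo z\right],
\qquad
I_j(\bo z):=\int_0^1\frac{(\partial_aq_j^w(a\,|\,\bo z))^2}{q_j^w(a\,|\,\bo z)}\,da .
\]
The vector $\nabla_{\bo z}\log q_j^w$ consists of the first $j-1$ coordinates of $\Gamma_j-\Gamma_{j-1}$. Differentiating under the integral and using the Cauchy--Schwarz inequality gives
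\begin{equation}\label{eq:grad}
\|\nabla_{\bo z}W_j^w(a\,|\,\bo z)\|\le H_j(\bo z)^{1/2}.
\end{equation}
By orthogonality of martingale increments, $\E[\sum_{i\ge j}H_i\,|\,\bo X_{<j}]\le K^2$. Since $\partial_a\log q_i^w$ is the $i$-th coordinate of $\Gamma_i$, Jensen's inequality gives $I_i\le\E[(\partial_i\log w)^2\,|\,\bo X_{<i}]$. Therefore $\E[\sum_{i\ge j}I_i\,|\,\bo X_{<j}]\le K^2$ as well.

We now use the classical energy inequality (\cite{garsia73}). We have
$(\sum_jH_j)^r\le r!\sum_{j_1\le\cdots\le j_r}H_{j_1}\cdots H_{j_r}$.
Summing over $j_r$ conditionally on $\bo X_{<j_{r-1}}$, and repeating, yields $\E(\sum_jH_j)^r\le r!K^{2r}$. The same holds for the $I_j$, so
\begin{equation}\label{eq:energy}
\E\exp\Big(\frac1{2K^2}\sum_jH_j(\bo X_{<j})\Big)\le2,\qquad
\E\exp\Big(\frac1{2K^2}\sum_jI_j(\bo X_{<j})\Big)\le2 .
\end{equation}

\medskip\noindent\emph{Step 2: a recursion for the error.}
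Let $R_j$ be the inverse of $W_j^w(\cdot\,|\,\bo x_{<j})$, and put
\begin{gather*}
e_j:=\sup_a|W_j^v(a\,|\,\bo y_{<j})-W_j^w(a\,|\,\bo y_{<j})|,\qquad
\bar H_j:=\int_0^1H_j(\bo z^\sigma_{<j})\,d\sigma,\\
\beta_j:=\max\Big(1,\ \frac14\sup_{a\ne U_j}\frac{R_j(a)-R_j(U_j)}{a-U_j}\Big).
\end{gather*}
Pinsker's inequality and the chain rule for relative entropy (\cite{boucheron13}) give
\begin{equation}\label{eq:pinsker}
\E\sum_je_j^2\le\D/2 .
\end{equation}
Since $x_j=R_j(U_j)$ and $U_j=W_j^v(y_j\,|\,\bo y_{<j})$, inequality \eqref{eq:grad} implies
\[
|x_j-y_j|\le4\beta_j\left|W_j^v(y_j\,|\,\bo y_{<j})-W_j^w(y_j\,|\,\bo x_{<j})\right|
\le4\beta_j\big(e_j+\bar H_j^{1/2}\Delta_{j-1}\big).
\]
Thus $\Delta_j^2\le\beta_j^2[(1+32\bar H_j)\Delta_{j-1}^2+32e_j^2]$. Iterating and using the inequality of arithmetic and geometric means, we obtain
\begin{equation}\label{eq:rec}
\Delta_j^2\le32\,\Big(\prod_{i=1}^d\beta_i^2\Big)\Big(1+\frac{32}{d}\sum_{i\le j}\bar H_i\Big)^{d}\,\sum_{i=1}^de_i^2 .
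\end{equation}

\medskip\noindent\emph{Step 3: the factors $\beta_j$.}
If $I_j(\bo x_{<j})\le1$, the oscillation of $q_j^w(\cdot\,|\,\bo x_{<j})^{1/2}$ is at most $\frac12I_j^{1/2}\le\frac12$. Its maximum is at least $1$, so $q_j^w\ge1/4$ and $\beta_j=1$.

In all cases, $R_j'\ge0$ has integral $1$. The one-sided maximal inequality of Riesz \cite{riesz32} states that the set where the right (or left) maximal function of such a function exceeds $\lambda$ has measure at most $1/\lambda$. Hence $\Pp(\beta_j>\lambda\,|\,\bo U_{<j})\le1/(2\lambda)$ for $\lambda\ge1$, and $\E[\beta_j^{1/2}\,|\,\bo U_{<j}]\le3/2$.

Let $\nu$ be the number of indices with $I_j(\bo x_{<j})>1$. This condition is determined by $\bo U_{<j}$, so $\E[(2/3)^\nu\prod_j\beta_j^{1/2}]\le1$. By \eqref{eq:energy}, $\nu\le\min(d,2K^2t)\le3\Phi$ except with probability $2e^{-t}$. Markov's inequality then shows that, except with probability $3e^{-t}$,
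\begin{equation}\label{eq:beta}
\prod_j\beta_j^2\le e^{4t}(3/2)^{4\nu}\le e^{4t+6\Phi}.
\end{equation}

\medskip\noindent\emph{Step 4: the terms $\bar H_j$.}
The points $\bo z^\sigma$ do not have the density $\rho^w$. We compare their law with $\rho^w$ by the Jacobian argument of \cite{knothe57,mccann97}. Define
\begin{gather*}
G_j(\bo z_{\le j}):=\int\rho^w(\bo z)\exp\Big(\frac1{2K^2}\sum_{i=1}^dH_i(\bo z_{<i})\Big)d\bo z_{>j},\\
J_j^\sigma:=\prod_{i\le j}\Big(\frac{1-\sigma}{q_i^w(x_i\,|\,\bo x_{<i})}+\frac{\sigma}{q_i^v(y_i\,|\,\bo y_{<i})}\Big),
\qquad
M_j:=\int_0^1G_j(\bo z^\sigma_{\le j})\,J_j^\sigma\,d\sigma .
\end{gather*}
Given $\bo U_{<j}$, the map $U_j\mapsto z_j^\sigma$ is an increasing bi-Lipschitz bijection of $[0,1]$. Its derivative is almost everywhere the last factor of $J_j^\sigma$. A change of variable therefore gives $\E[M_j\,|\,\bo U_{<j}]=M_{j-1}$. As $M_0\le2$ by \eqref{eq:energy}, Doob's inequality gives $\max_jM_j\le e^t$ except with probability $2e^{-t}$.

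Let $E\subset Q$ be the set where $\max_j\rho_j^v/\rho_j^w>2$. Splitting $E$ according to the first such $j$ gives $\int_E\rho^v\ge2\int_E\rho^w$. By Pinsker's inequality,
\[
\Pp(\bo y\in E)\le2\int_E(\rho^v-\rho^w)\le\sqrt{2\D}\le e^{-t}+e^t\D .
\]

Suppose that $\max_jM_j\le e^t$ and $\bo y\notin E$, and let $j<d$ satisfy $\Delta_j\le1/K$. The function $\log\rho_j^w$ is $K$-Lipschitz, and the inequality of the means applies to each factor of $J_j^\sigma$. Hence
\[
\rho_j^w(\bo z^\sigma_{\le j})\ge e^{-1}\rho_j^w(\bo x_{\le j})^{1-\sigma}\rho_j^w(\bo y_{\le j})^{\sigma},
\qquad
J_j^\sigma\ge\rho_j^w(\bo x_{\le j})^{\sigma-1}\rho_j^v(\bo y_{\le j})^{-\sigma},
\]
and $\rho_j^w(\bo z^\sigma_{\le j})J_j^\sigma\ge1/(2e)$. The functions $H_1,\ldots,H_{j+1}$ depend only on $\bo z_{\le j}$, and the other $H_i$ are non-negative. Jensen's inequality in $\sigma$ gives
$M_j\ge(2e)^{-1}\exp\big(\sum_{i\le j+1}\bar H_i/(2K^2)\big)$. We have shown that
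\begin{equation}\label{eq:H}
\Delta_j\le1/K\quad\Longrightarrow\quad\sum_{i\le j+1}\bar H_i\le2K^2(t+2)\le6K^2t .
\end{equation}

\medskip\noindent\emph{Step 5: conclusion.}
Except with probability $6e^{-t}+e^t\D$, both \eqref{eq:beta} and \eqref{eq:H} hold, the latter for all $j<d$. Since $(1+192K^2t/d)^d\le e^{192\Phi}$, inequality \eqref{eq:rec} then shows that $\Delta_j\le1/K$ implies
\[
\Delta_{j+1}^2\le Z:=32\,e^{4t+198\Phi}\sum_ie_i^2 .
\]
If $Z\le\min(s,1/K)^2$, induction from $\Delta_0=0$ gives $\Delta_d\le s$. By \eqref{eq:pinsker}, Markov's inequality and $1+K^2\le e^\Phi$, this condition on $Z$ fails with probability at most $16s^{-2}e^{4t+199\Phi}\D$. Adding the probabilities proves \eqref{eq:tail}.

For \eqref{eq:holder}, take $s=e^{-t}$ and use $\Lambda(t)\le(1+K^2)t$. The expectation is at most $7e^{-t}+e^{(202+200K^2)t}\D$. Choose $t$ with $e^{-(203+200K^2)t}=\D$, or let $t\to\infty$ if $\D=0$. If this $t$ is smaller than $1$, the right side of \eqref{eq:holder} exceeds $1$ and there is nothing to prove.

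\section{Proof of Proposition \ref{pr:fo}}\label{app:fo}
Under (A2), every SF is bounded by $2$ and $V_{k_p}(f^c)\ge8^{-2p}$. All the indices are thus at most $C$, and we may assume $\eta:=\|\log(v/w)\|_\infty\le1$. The ratios of the corresponding joint, marginal and conditional densities under $v$ and $w$ lie in $[e^{-2\eta},e^{2\eta}]$. Hence the mean of $f$ and its conditional mean given $\bo x_u$ change by at most $C\eta$, uniformly in $\bo x_u$. The same then holds for $\E|f_u^{fo}|^p$ and $\E|f^c|^p$, and for the square of their ratio.

\section{Proof of Theorem \ref{th:tol}}\label{app:tol}
Put $t:=\log(1/\eps)$.

\medskip\noindent\emph{Part (i).}
Let $\xi:=\E|f(T^v(\bo U))-f(T^w(\bo U))|$. Each SF is bounded by $2$ and changes by at most $2\xi$ in $L^1$. If $\xi\le1/32$, then $\E|f^c|\ge1/16$ under both weights. As $|\cdot|^p$ is Lipschitz on $[-2,2]$,
\begin{equation}\label{eq:lip}
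\xi\le1/32\quad\Longrightarrow\quad|\Ss(f,v)-\Ss(f,w)|\le C\xi .
\end{equation}
Apply \eqref{eq:tail} with $2t$ in place of $t$ and $s=\eps^2/K$. We have $\Lambda(2t)\le2\Lambda$ by concavity, and $s^{-2}=K^2e^{4t}\le e^{4\Lambda}$. Therefore
\[
\xi\le Ks+2\left(6\eps^2+e^{404\Lambda}\D(v,w)\right)\le15\eps^2 ,
\]
and (i) follows for $\eps_0$ small enough.

\medskip\noindent\emph{Part (ii).}
Let $\tau:=t/(20p)$, which is at least $1$ for small $\eps_0$. We construct a coordinate function $f$ and densities $w_0,\ldots,w_m$ with values in $[1/2,2]$ that satisfy (A1). Neither $f$ nor $w_0$ will depend on $x_1$, the sets $\{w_i\ne w_0\}$ will be disjoint, and for $i\ge1$ we will have
\begin{equation}\label{eq:fam}
\log m\ge c\Lambda,\qquad\|\log(w_i/w_0)\|_\infty\le1/m,\qquad\E|f_1^*|\ge700^{-2}e^{-5\tau}\ \text{ under }w_i .
\end{equation}

This is sufficient. The output has a density bounded by $2$, so $\E|f^c|\ge\int_0^{1/4}(1-4r)\,dr=1/8$ and (A2) holds. Next, $f_1^*$ is the difference of two variables distributed as $f_1^{tot}$, so $\E|f_1^{tot}|\ge\frac12\E|f_1^*|$. Since $|f^c|\le1$, both choices of $\Ss$ satisfy
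\[
\Ss(f,w_i)\ge\left(\tfrac12\E|f_1^*|\right)^{2p}\ge10^{-12p}\sqrt\eps\ge3\eps
\]
for small $\eps_0$, whereas $\Ss(f,w_0)=0$. We take $w=w_0$ and $v=w_1$.

\emph{Case $K<40\gamma_0$.} Here $\Lambda\le Ct$. Take $m:=\lceil e^\tau\rceil$, $f:=x_2$, $w_0:=1$ and $w_i:=1+x_1h_{A_i}(x_2)$, with $A_i$ as in Section \ref{sec:chain}. The logarithms of these weights are $2$-Lipschitz. By \eqref{eq:dip}, the output equals $U_2-U_1/(64m^2)$ when $U_2\in[1/3,2/3]$. Thus $\E|f_1^*|\ge1/(576m^2)$, and \eqref{eq:fam} holds.

\emph{Case $K\ge40\gamma_0$.} Apply Proposition \ref{pr:chain} with
\begin{gather*}
B:=\min\Big(\lfloor\tau\rfloor,\Big\lfloor\frac{d-1}2\Big\rfloor\Big),\qquad
n:=\min\Big(\Big\lfloor\frac{d-1}B\Big\rfloor-1,\Big\lfloor\frac{K^2}{(40\gamma_0)^2}\Big\rfloor\Big),\\
\gamma:=\frac{K}{40\sqrt n},\qquad m:=\lceil e^\tau\gamma^{L/4}\rceil .
\end{gather*}
Then $B,n\ge1$, $B(n+1)+1\le d$ and $\gamma\ge\gamma_0$. We have $600+22m\gamma^{-L/4}\le700e^\tau$ and $8^{-B}\ge e^{-3\tau}$, which gives the last part of \eqref{eq:fam}.

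Since $\log m\ge\tau+\frac L4\log\gamma$, it remains to prove $\Phi(t)\le t+CL\log\gamma$. For $t>d$, we have $\Phi(t)\le\Phi(d)+d\log(t/d)\le\Phi(d)+t$. Moreover $B\ge c\min(t,d)$, and $\Phi$ is concave and increasing with $\Phi(0)=0$. Hence, for all $t$ considered,
\[
\Phi(t)\le t+C\Phi(B),\qquad\Phi(B)=d\log\left(1+1600\gamma^2L/d\right).
\]
If $n$ equals the first term of its minimum, then $L\le d\le(n+2)B\le3L$, so $\Phi(B)\le3L\log(1+1600\gamma^2)$. Otherwise $\gamma^2\le2\gamma_0^2$, so $\Phi(B)\le3200\gamma_0^2L$. In both cases $\Phi(B)\le CL\log\gamma$.

\section{Proof of Corollary \ref{co:hol}}\label{app:hol}
Let $\eta:=\|\log(v/w)\|_\infty>0$ and $\eps:=\eta^{1/(407(1+K^2))}$. If $\eps\le\eps_0$, then $\eta\le e^{-407\Lambda}$, and Theorem \ref{th:tol}(i) bounds the change of $\Ss$ by $\eps$. Otherwise the change is at most $C\le C\eps/\eps_0$. Hence $\theta(K)\ge1/(407(1+K^2))$.

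Conversely, use Theorem \ref{th:tol}(ii) with $d=\lceil K^2\log(1/\eps)\rceil$. Then $\Lambda\ge\frac12K^2\log(1/\eps)$, so $\eta\le\eps^{cK^2/2}$, while $\Ss$ changes by at least $3\eps$. Letting $\eps\to0$ gives $\theta(K)\le2/(cK^2)$. In this example $f$ is a coordinate, so \eqref{eq:lip} gives $\E\min(1,\|T^v-T^w\|)\ge\xi\ge c\eps$. Together with \eqref{eq:kl}, this proves the last assertion.

\section{Proof of Theorem \ref{th:cost}}\label{app:cost}
\noindent\emph{Lower bound.} We use the standard hidden-bump argument (see \cite{novak88}).

\begin{lemma}\label{le:test}
Suppose that an index equals $0$ for $(f,w_0)$ and exceeds $2\eps$ for $(f,w_i)$, $1\le i\le m$. Suppose also that each point lies in at most $r$ of the sets $\{w_i\ne w_0\}$. An algorithm with at most $N$ evaluations that is $\eps$-accurate with probability at least $2/3$ on these $m+1$ pairs has $N\ge m/(3r)$.
\end{lemma}
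\begin{proof}
Run the algorithm on $(f,w_0)$. It visits at most $rN$ of the sets, so some $\{w_i\ne w_0\}$ is visited with probability at most $rN/m$. Outside this event, the run on $(f,w_i)$ with the same random choices is identical. Thus the answer for $(f,w_i)$ is at most $\eps$ with probability at least $2/3-rN/m$. This probability cannot exceed $1/3$.
\end{proof}

The family \eqref{eq:fam} has $r=1$, so $N\ge e^{c\Lambda}/3\ge e^{c\Lambda/2}$ for small $\eps_0$.

\medskip\noindent\emph{Upper bound.}
For $\bo z\in[0,1]^j$, let $Y:=w(\bo z,\bo U_{>j})$ and $\mu_j(\bo z):=\E Y$. We first show that
\begin{equation}\label{eq:var}
\E Y^2\le e^{4\Lambda}(\E Y)^2 .
\end{equation}
A $K$-Lipschitz function $\phi$ of a standard Gaussian vector satisfies $\E e^{\lambda(\phi-\E\phi)}\le e^{\lambda^2K^2/2}$ (\cite{boucheron13}, Theorem 5.5). This applies to $\log Y$, because the Gaussian distribution function is $1$-Lipschitz. With Jensen's inequality, it gives $\E Y^2\le e^{2K^2}(\E Y)^2$, which proves \eqref{eq:var} when $K^2\le d$. When $K^2>d$, consider a subcube of side $\sqrt d/K$ that contains a maximizer of $w(\bo z,\cdot)$. It shows that $\max Y\le e^d(K/\sqrt d)^d\,\E Y\le e^{2\Lambda}\E Y$, which again gives \eqref{eq:var}.

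Let $\zeta:=e^{-406\Lambda}/(6d)$, and divide $[0,1]$ into $m:=\lceil K\sqrt d/\zeta\rceil$ equal intervals. At the center of each cell of $[0,1]^j$, $1\le j\le d$, let $\widehat\mu_j$ be the median of $r$ independent averages of $n:=\lceil4e^{4\Lambda}\zeta^{-2}\rceil$ copies of $Y$. Here $r$ is the smallest odd integer above $8\log(10dm^d)$. Extend $\widehat\mu_j$ as a constant on each cell. Each value is computed only when it is first needed, and is then stored.

By \eqref{eq:var} and the Chebyshev and Hoeffding inequalities, a given value has relative error above $\zeta$ with probability at most $e^{-r/8}$. A union bound and (A1) show that, with probability at least $9/10$, $|\log(\widehat\mu_j/\mu_j)|\le3\zeta$ everywhere and for all $j$. On this event, the density
\[
v(\bo x):=\prod_{j=1}^d\frac{\widehat\mu_j(\bo x_{\le j})}{\int_0^1\widehat\mu_j(\bo x_{<j},a)\,da}
\]
satisfies $|\log(v/\rho^w)|\le6d\zeta$, so $\D(v,w)\le e^{-406\Lambda}$. By Theorem \ref{th:tol}(i) and its proof, $\Ss(f,v)$ is within $\eps/2$ of $\Ss(f,w)$, and $\E|f^c|\ge1/16$ under $v$.

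The factors of $v$ are its conditional densities, and they are piecewise constant. Hence $T^v$ can be computed exactly at any point with at most $dmnr\le(de^\Lambda)^C$ evaluations of $w$. Finally, estimate the $p$-th absolute moments of the SFs of $f\circ T^v$ with $M$ outer samples, replacing each inner expectation by an average of $M$ samples. All the variables are bounded, so the mean absolute errors are at most $CM^{-1/2}$. For $M=\lceil\eps^{-3}\rceil$ and small $\eps_0$, this gives $\Ss(f,v)$ within $\eps/2$ with probability at least $9/10$. As $1/\eps\le e^\Lambda$, the total cost is at most $(de^\Lambda)^C$.

\section{Proof of Proposition \ref{pr:chain}}\label{app:chain}
\noindent\emph{Part (i).}
This part holds for all admissible $\omega_j,\varphi_j$. Since $\sum_j\delta_j\le1/20$, we have $|P_b-1|\le e^{1/20}-1\le1/16$. The term $b$ in \eqref{eq:chain} is non-zero only if $z_l<1/2$ for all $l<b$, and either $z_b>1/2$ or $b=B$. So at most one term is non-zero, and $|w_0-1|\le1/4$. Together with $|h_{A_i}|\le1/(8m)$, this gives the bounds on $w_i$ and on $\log(w_i/w_0)$. The sets $\{w_i\ne w_0\}$ are disjoint because the $A_i$ have disjoint interiors.

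Each factor of $P_b$ integrates to $1$ in $y_j$. Integrating from the last input backwards, the term $b$ vanishes once block $b$ has been integrated out. Thus each $w_i$ is a density. Under $w_i$ with $i\ge1$, $x_1$ is uniform and $y_0$ has the conditional density $1+x_1h_{A_i}(y_0)$.

We bound the gradient away from the hyperplanes $z_l\in\{1/4,1/2\}$, where a single term $b$ is active. The product $P_b$ depends on $n+1$ variables, and each partial derivative is at most $e^{1/20}(\gamma+1/20)\le2\gamma$ in absolute value. As $\psi\le4$, we get $\|\nabla_{\bo y}w_0\|\le8\gamma\sqrt{n+1}\le12\gamma\sqrt n$. Next, $(\chi')^2\le4\pi^2(1-\chi^2)$, and expanding $\prod_{l<b}[\chi(z_l)^2+(1-\chi(z_l)^2)]=1$ shows that
\[
\sum_{l<b}\left(1-\chi(z_l)^2\right)\prod_{l'<b,\ l'\ne l}\chi(z_{l'})^2\le1 .
\]
Hence $\|\nabla_{\bo z}w_0\|^2\le(64+64\pi^2)/16^2<4$. It follows that $\|\nabla w_0\|\le14\gamma\sqrt n$ and $\|\nabla w_i\|\le18\gamma\sqrt n$. The weights are continuous and at least $1/2$, so their logarithms are $40\gamma\sqrt n$-Lipschitz.

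\medskip\noindent\emph{Part (ii).}
The assertion on $w_0$ holds because neither $f$ nor $w_0$ depends on $x_1$. Fix $i\ge1$, and let $V_j$ be the coordinate of $\bo U$ that generates $y_j$. Let $\mathcal E$ be the event that $V_0\in[1/3,2/3]$ and that the coordinates generating $z_1,\ldots,z_{B-1}$ are all at most $1/8$. It is independent of $(U_1,U_1',V_1,\ldots,V_L)$, and $\Pp(\mathcal E)=8^{1-B}/3\ge8^{-B}$.

Suppose that $z_1,\ldots,z_{b-1}\le1/4$. In \eqref{eq:chain}, the earlier terms then vanish, the later terms integrate to zero, and $\psi(z_b)$ integrates to one. So each $y_j$ of block $b$ has the conditional density $1+a_j(y_{j-1})(1-2y_j)$. If $b<B$, the conditional density of $z_b$ is $[1+\psi(z_b)(P_b-1)]/P_b$. It is at least $1/2$ on $[0,1/4]$, so $z_b\le1/4$ on $\mathcal E$. By induction on $b$ and by \eqref{eq:dip}, on $\mathcal E$ and for every $x_1$,
\begin{equation}\label{eq:dyn}
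y_0=V_0-\frac{x_1}{64m^2},\qquad y_j+a_j(y_{j-1})\,y_j(1-y_j)=V_j,\quad1\le j\le L .
\end{equation}
This recursion does not depend on $i$.

Let $(y_j)$ and $(y_j')$ solve \eqref{eq:dyn} for $x_1=U_1$ and $x_1=U_1'$, and put $\Delta_j:=|y_j-y_j'|$. For $|\alpha|\le1/40$, the map $F_\alpha(y):=y+\alpha y(1-y)$ is increasing, fixes $0$ and $1$, and has slope at most $41/40$. With $\alpha=a_j(y_{j-1})$ and $\alpha'=a_j(y'_{j-1})$, we have
\[
F_{\alpha'}(y_j)-F_{\alpha'}(y_j')=(\alpha'-\alpha)\,y_j(1-y_j),\qquad y_j(1-y_j)\ge(40/41)^2\,V_j(1-V_j).
\]
Therefore $\Delta_j\ge\frac12|\alpha-\alpha'|V_j(1-V_j)$, that is,
\begin{equation}\label{eq:gain}
\Delta_j\ge\delta_jV_j(1-V_j)\,\Big|\cos\Big(\omega_j\frac{y_{j-1}+y'_{j-1}}2+\varphi_j\Big)\Big|\,\Big|\sin\frac{\omega_j\Delta_{j-1}}2\Big| .
\end{equation}

Now draw the $\omega_j$ and $\varphi_j$ independently and uniformly in their ranges. We have $\E[V_j(1-V_j)]^{-1/2}=\pi$. From $\sin s\ge2s/\pi$ on $[0,\pi/2]$, the mean of $|\sin|^{-1/2}$ over a quarter period is at most $2$. Treating $R\le\pi/2$ and $R>\pi/2$ separately gives
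\[
\frac1R\int_0^R|\sin s|^{-1/2}ds\le4+\sqrt{2\pi/R}\qquad(R>0).
\]
We take the power $-1/2$ in \eqref{eq:gain} and average over $V_j$, then $\varphi_j$, then $\omega_j$, with $R=\gamma\Delta_{j-1}/(2\delta_j)$. For $r_j:=\E[\Delta_j^{-1/2}\,|\,\mathcal E]$, this yields
\[
r_j\le8\pi\delta_j^{-1/2}+8\pi\gamma^{-1/2}r_{j-1}\le8\pi\delta_j^{-1/2}+\gamma^{-1/4}r_{j-1}.
\]
Moreover, $r_0=8m\,\E|U_1-U_1'|^{-1/2}=64m/3$. As $\gamma^{-1/4}\le1/2$,
\[
r_L\le22m\gamma^{-L/4}+8\pi\sqrt{40}\sum_{l\ge0}2^{-l/2}\le22m\gamma^{-L/4}+600 .
\]
Fix values of the $\omega_j,\varphi_j$ for which $\E[\Delta_L^{-1/2}\,|\,\mathcal E]$ obeys this bound. On $\mathcal E$ we have $|f_1^*|=\Delta_L$, and Jensen's inequality gives $\E[\Delta_L\,|\,\mathcal E]\ge\E[\Delta_L^{-1/2}\,|\,\mathcal E]^{-2}$. This proves (ii) for all $i\ge1$ at once.

\section{Proof of Theorem \ref{th:sym}}\label{app:sym}
\noindent\emph{Sizes and the law of the output.}
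The functions $a$, $\kappa$ and $h_A$ have mean zero on $[0,1]$. They are bounded by $d^{-5}/4$, $2d^2$ and $\sqrt\eta\le d^{-3-d/2}$, and their Lipschitz constants are $d$, $4d^4$ and $1$. Hence both weights are densities within $1/d$ of $1$, with partial derivatives bounded by $3d^4$, and $\|\log(v_A/w)\|_\infty\le d^{-d/2}$. The Lipschitz constant of $f$ is at most $2\pi d^{9}\sqrt d\le d^{10}$.

Under the uniform law, $\sum_jy_j$ modulo $1$ is uniform and independent of $x_1$ and any two of the $y_j$ taken jointly. Each non-constant term of the weights involves at most two of the $y_j$ and has mean zero for fixed $x_1$. So, under both weights, $x_1$ and $\sum_jy_j$ modulo $1$ are independent and uniform. This gives the assertion on the output. In particular $f^c=g(\bo U)$ and $\E|f^c|=2/\pi$, so (A2) holds.

\medskip\noindent\emph{The dependency model of $v_A$.}
Put $\beta:=d^{-2}$ and $V_j:=U_{j+1}$, and note that $x_1=U_1$. Both $\kappa$ and $h_A$ vanish on $[\beta,1-\beta]$. If $y_1,\ldots,y_{j-1}$ lie in this interval, the conditional density of $y_j$ is therefore $1+\kappa(y)\sum_{l<j}a(y_l)+x_1h_A(y)$. By \eqref{eq:dip}, its distribution function on $[\beta,1-\beta]$ is $y+\sigma_{j-1}$, where
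\[
\sigma_{j-1}:=\eta x_1+\sum_{l<j}a(y_l),\qquad|\sigma_{j-1}|\le\beta .
\]
Consequently, if all the $V_j$ lie in $[2\beta,1-2\beta]$, then
\begin{equation}\label{eq:sym}
\sigma_0=\eta x_1,\qquad y_j=V_j-\sigma_{j-1},\qquad\sigma_j=\sigma_{j-1}+a(y_j).
\end{equation}

For arbitrary $V_j$, let $(\bar y_j,\bar\sigma_j)$ be the real numbers defined by \eqref{eq:sym} with $x_1=0$. Since $V_j$ is independent of $\bar\sigma_{j-1}$, each $\bar y_j$ is uniform modulo $d^{-6}$. Let $\mathcal G$ be the event that, for all $j$, $V_j\in[2\beta,1-2\beta]$ and $\bar y_j$ is at distance more than $d^{-8}$ from the set $\frac12d^{-6}\mathbb Z$ of corners of $a$. This event depends only on $\bo U_{\sim1}$, and it fails with probability at most $d(4d^{-2}+4d^{-2})=8/d$.

On $\mathcal G$, define $c_0:=1$ and $c_j:=c_{j-1}(1-a'(\bar y_j))$. As $a'=\pm d$, we have $|c_j/c_{j-1}|\in\{d-1,d+1\}$, so $|c_{j-1}|\eta\le d^{-8}$ for $j\le d-1$. If $\sigma_{j-1}=\bar\sigma_{j-1}+c_{j-1}\eta x_1$, then $y_j=\bar y_j-c_{j-1}\eta x_1$. The function $a$ is affine between $y_j$ and $\bar y_j$, so $\sigma_j=\bar\sigma_j+c_j\eta x_1$. By induction, these identities hold for all $j$ and all $x_1\in[0,1]$. Thus, on $\mathcal G$,
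\[
g(\bo U)=\cos(\phi-\Theta U_1),\qquad\Theta:=2\pi d^9\eta\sum_{j=0}^{d-2}c_j ,
\]
where $\phi$ and $\Theta$ depend only on $\bo U_{\sim1}$. The last term dominates the sum: $|\sum_jc_j|\ge(1-\frac1{d-2})|c_{d-2}|\ge\frac12(d-1)^{d-2}$. Hence
\[
|\Theta|\ge\pi d\Big(\frac{d-1}{d+1}\Big)^{d-2}\ge\pi e^{-2}d .
\]

\medskip\noindent\emph{The indices.}
On $\mathcal G$, $|\E[g(\bo U)\,|\,\bo U_{\sim1}]|\le2/|\Theta|\le5/d$. Under $v_A$, it follows that $\E|f_1^{tot}-f^c|\le13/d$. Under $w$, $f_1^{tot}=0$. Dividing by $\E|f^c|=2/\pi$ gives (i). The uniform continuity of $k$ on $[-2,2]^2$ gives (ii).

For (iii), choose $m:=\lfloor\beta/(2\sqrt\eta)\rfloor\ge d^{1+d/2}/3$ admissible intervals $A$ with disjoint interiors. A point of $Q$ lies in at most $d$ of the sets $\{v_A\ne w\}$. For large $d$, the index exceeds $1/2$ under every $v_A$, by (ii). Lemma \ref{le:test} with $\eps=1/4$ gives $N\ge m/(3d)\ge d^{d/2}/9$.

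\end{appendices}

\end{document}
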